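# Hybrid Learning of Many Hyperspheres in Polynomial Time with Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini, Frasconi and Gori showed that a radial basis function (RBF) network is free of local minima when each class is bounded by a single hypersphere. They also suggested that hybrid learning, which places the hidden units without looking at the labels, succeeds by dividing a hard problem into easy ones. We prove that a suitable hybrid scheme does so. A union of $k$ disjoint balls in $\mathbb R^d$, of arbitrary radii and possibly touching, can be learned to error $\varepsilon$ in time polynomial in $d$, $k$ and $1/\varepsilon$, under any distribution and with no margin. The earlier bounds known to us are exponential when $k$ is comparable with $d$. The proof rests on a partition theorem that is independent of the dimension: logarithmically many rounds of label-free cuts leave essentially two balls in each cell. The result extends to ellipsoids of bounded axis ratio and to a bounded depth of nesting. An analytic hidden layer fixed before the patterns are seen needs exponentially many units.**

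***Keywords*— Hybrid learning, local minima, PAC learning, radial basis functions, self-organization, sphere packings.**

## I. Introduction

A central aim of the theory of neural networks is to identify properties of the data that make learning tractable. One approach looks for conditions under which the cost has no suboptimal local minima. Gori and Tesi [10] obtained such a result for linearly separable patterns. Bianchini, Frasconi and Gori [4] obtained its counterpart for RBF networks, assuming that one hypersphere separates each class from the remaining patterns. Other analyses dispense with geometric assumptions by using as many hidden units as patterns [18]. They give no guarantee of generalization, and local minima can survive even at that width [8].

One hypersphere per class is a severe restriction, since locally tuned units are meant for classes that occupy many regions. In practice such classes are often treated by *hybrid learning* [16]: the hidden layer is organized from the inputs alone, and the output weights are then fitted. It is argued informally in [4] that the first step acts as a divide and conquer procedure. This raises the question studied here. If a class consists of $k$ disjoint balls, can a step that sees no labels reduce it to a moderate number of problems without local minima?

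To our knowledge, no method of any kind was known to learn such classes in time polynomial in both $k$ and the dimension $d$. A linear machine can represent the product of the $k$ sphere equations, using $\binom{d+k+1}{k}$ features. Greedy covering of $T$ patterns takes time $T^{O(d)}$ [6]. A ball is a halfspace in the variables $(x,\|x\|^2)$, so the algorithm of Alman, Patel and Servedio [1] applies, with running time $2^{\sqrt d(\log d)^{O(k)}}$. Other methods require a margin around the decision surface (see, e.g., [17]). If the balls may overlap freely, the problem contains the learning of intersections of halfspaces, which is cryptographically hard [14].

We answer the question affirmatively. Our self-organization rule repeatedly cuts the patterns with random hyperspheres. After $O(\log(k/\eta))$ rounds, all but a fraction $\eta$ of the patterns are accounted for by two balls per cell, whatever the dimension. Each cell then poses a problem without local minima. The solutions assemble into an ordinary Gaussian RBF network whose size is polynomial and independent of the number of patterns.

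The ingredients have precedents. Stereographic projection, conformal normalization and a random great sphere form the separator construction of Miller, Teng, Thurston and Vavasis [15]. They bound the number of balls that are cut by $O(k^{1-1/d})$, which gives no information once $d$ exceeds $\log k$. We allow every ball to be cut and measure how unevenly its patterns are divided. Our measure of progress is related to the square-root criterion of Kearns and Mansour [12]. Random cuts adapted to the data also occur in nearest neighbor search [2] and in random projection trees [7], whose guarantees depend on an intrinsic dimension. The closest learning algorithm is [1], which normalizes the data, isolates a nearly pure region by Gaussian cuts, and fits a sample small enough to miss the impurities. We use that last device too. The new point is that, for packings of balls, polynomially many regions suffice and can be found without labels.

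## II. A Formulation of Hybrid Learning by Conformal Bisection

As in [4], we specify a network, a learning environment and a cost. We then describe the two stages of learning.

*1) Network.* There are $m$ Gaussian hidden units, each with a center, a width and a bias. The output activation is

$$F(x)=\sum_{i=1}^m v_i\exp\Big(-\frac{\|x-W_i\|^2}{\sigma_i^2}-w_i\Big).\tag{1}$$

A pattern is classified as positive if $F(x)>0$, and as negative otherwise.

*2) Learning environment.* This is a list of pairs $(x_t,y_t)$, $t=1,\dots,T$, with $y_t=\pm1$. Patterns may be repeated and are always counted with multiplicity. They belong to the grid $\Gamma=2^{-b}\mathbb Z^d\cap[-2^b,2^b]^d$. The precision $b$ is arbitrary. It affects the running time but not the number of units or examples.

An open convex set is *$\kappa$-round* if, for some $r>0$, it is a union of open balls of radius $r$ and is contained in a ball of radius $\kappa r$. The 1-round sets are the open balls. An ellipsoid with extreme semiaxes $\alpha_{\min}$ and $\alpha_{\max}$ is $(\alpha_{\max}/\alpha_{\min})^2$-round, because a ball of radius $\alpha_{\min}^2/\alpha_{\max}$ rolls freely inside it.

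A *$(k,p,\kappa)$-system* is a family of $\kappa$-round bodies $B_1,\dots,B_k$ such that no point of $\mathbb R^d$ lies in more than $p$ of them. It *separates* the environment if no pattern lies on a boundary and

$$y_t=+1\iff x_t\text{ lies in an odd number of the }B_j.\tag{2}$$

Thus the class changes whenever a surface is crossed. In the principal case $p=\kappa=1$, the positive class is a union of $k$ disjoint balls. We shall use the constants

$$N=2p+1,\qquad \theta=\begin{cases}1/2&\text{if }p=\kappa=1,\\ 1/(4\kappa N^2)&\text{otherwise,}\end{cases}\qquad \gamma=\frac{\theta^2}{7(N+1)}.\tag{3}$$

*3) Cost index.* An activation $z$ on a pattern with label $y$ costs $\ell(yz)$, where $\ell'<0$ everywhere and $\ell(+\infty)=0$. This covers the logistic cost and the cost used in [4], namely $\ell(z)=\frac12(1+e^{z})^{-2}$.

**Self-organization.** A center $a$ and a width $\rho>0$ define the stereographic map

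$$\varphi(x)=\frac{\big(2\rho(x-a),\ \|x-a\|^2-\rho^2\big)}{\|x-a\|^2+\rho^2}$$

into the unit sphere of $\mathbb R^{d+1}$. For a nonempty collection $C$ of patterns, let $\mu(C)$ be the average of $\varphi$ over $C$. We attach a test function $s$ to $C$ as follows.

- If one point $z$ makes up at least half of $C$, isolate it by taking $s(x)=4^{-b-1}-\|x-z\|^2$.
- Otherwise start from $a=0$, $\rho=2^b\sqrt d$. While $\|\mu(C)\|>\theta/25$, give the patterns of $C$ weights $\omega_x\propto(\|x-a\|^2+\rho^2)^{-1}$ of total mass one, and update
$$a^{\rm new}=\sum_{x\in C}\omega_x x,\qquad (\rho^{\rm new})^2=\sum_{x\in C}\omega_x\|x-a^{\rm new}\|^2.\tag{4}$$
Then draw a fresh standard Gaussian vector $g\in\mathbb R^{d+1}$ and take
$$s(x)=(\|x-a\|^2+\rho^2)\,\langle g,\varphi(x)\rangle.\tag{5}$$

In both cases $s$ is a linear combination of $1$, the coordinates of $x$, and $\|x\|^2$. It splits $C$ into the parts $\{s>0\}$ and $\{s\le0\}$. Empty cells receive the test $s=1$. Starting from all the patterns and splitting every cell for $L$ rounds, we obtain a tree with $2^L$ leaves. No label has been used.

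**Supervised stage.** In each nonempty leaf $C$, draw $n$ patterns uniformly with replacement. Consider the cost

$$E_C(P)=\sum_{t\ \rm drawn}\ell\big(y_tP(x_t)\big)\tag{6}$$

over polynomials $P$ of degree at most $4p$. These form a space of dimension $R=\binom{d+4p}{4p}$. By linear programming, find $P_C$ with $y_tP_C(x_t)\ge1$ for all the drawn patterns. Its large multiples drive (6) to zero. If there is no solution, or the leaf is empty, put $P_C=0$.

A point $x$ is classified as positive when $P_C(x)>0$, where $C$ is the leaf to which the tests send it. We shall see that the coefficients of the $P_C$ amount to the output weights of a network (1).

## III. Efficient Learning for Patterns Separated by Many Hyperspheres

We first describe what self-organization achieves. Fix a system of bodies. In each leaf, call *dominant* the $2p$ bodies that contain the largest numbers of its patterns. Ties are broken by index, and all bodies are dominant if $k\le2p$. A pattern is *stray* if it lies in a body that is not dominant in its leaf.

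**Theorem 1** For any $T$ patterns, any $(k,p,\kappa)$-system and any $0<\eta<1$, the expected number of stray patterns is at most $\eta T$ provided that

$$L\ge\gamma^{-1}\ln(k^{N}/\eta).$$

In particular, for $k$ disjoint balls in any dimension, $L\ge112\ln(k^3/\eta)$ suffices.

*Proof:* given in the Appendix. □

The depth depends neither on the number of patterns nor on the sizes of the bodies or the gaps between them. Because it is logarithmic in $1/\eta$, polynomially many cells make strays so rare that the supervised stage seldom meets one.

**Theorem 2** Fix $p$ and $\kappa$, and let $0<\varepsilon<1$. Suppose the learning environment is separated by a $(k,p,\kappa)$-system of ellipsoids. Run the hybrid scheme with

$$n=\Big\lceil\frac{32R}{\varepsilon}\log_2\frac{52}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\gamma^{-1}\ln\frac{4nk^N}{\varepsilon}\Big\rceil.\tag{7}$$

Then the following hold.

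1. *Local minima.* Except in leaves that contain, in expectation, at most $\varepsilon T/2$ patterns in all, the cost $E_C$ has no stationary point and has infimum zero.
2. *Error.* The expected fraction of the $T$ patterns that are misclassified is at most $\varepsilon$.
3. *Network.* On all of $\Gamma$, the classifier coincides with that of a network (1) with $m=2^LR$ units. This number is polynomial in $d$, $k$ and $1/\varepsilon$. The centers, widths and biases do not depend on the labels.
4. *Time.* The classifier and the network are computed in time polynomial in $d$, $k$, $1/\varepsilon$, $T$ and $b$.

*Proof:* given in the Appendix. □

Since the size of the network does not grow with $T$, generalization follows.

**Corollary 1** For fixed $p$ and $\kappa$, the classifications (2) defined by $(k,p,\kappa)$-systems of ellipsoids are PAC learnable in polynomial time. That is, from independent examples drawn from any distribution on $\Gamma$ that gives no mass to the surfaces, one finds with probability $1-\delta$ a classifier of error at most $\varepsilon$, in time polynomial in $d,k,b,1/\varepsilon$ and $\log(1/\delta)$.

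*Proof:* given in the Appendix. □

A single hypersphere can also be learned by a linear machine with fixed quadratic preprocessing, a comparison discussed in [4]. For many hyperspheres, fixed preprocessing fails. The next theorem applies to the span of any frozen layer of Gaussian, sigmoidal or polynomial units.

**Theorem 3** Let $d\ge2$ and $1\le j\le k$. Let $V$ be a nonzero linear space of real-analytic functions on $\mathbb R^d$, with $\dim V<\binom{d+j}{j}$. For some precision $b$, there is an environment separated by $k$ disjoint balls on which every function of $V$ misclassifies at least a fraction $\frac12(1-j/k)$ of the patterns.

*Proof:* given in the Appendix. □

Thus a fixed layer needs at least $2^{\min(d,\lfloor k/2\rfloor)}$ features to guarantee an error below $1/4$ at every precision. We add some comments on the hypotheses and the scope of these results.

*1) Why two balls per cell?* The number two cannot be lowered. Take the patterns $\{\pm1\}^d$. For each $i$, the disjoint balls of radius $d$ centered at $\pm d\,e_i$ contain the faces $x_i=\pm1$. Suppose a label-free partition into $K$ cells left one ball per cell, up to an expected fraction $\eta<1/2$, for each $i$. The cell would then predict every coordinate with error at most $\eta$. Fano's inequality gives $\log_2K\ge(1-H(\eta))d$, where $H$ is the binary entropy.

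*2) Several classes.* If disjoint bodies are shared out among several classes and the remaining patterns are to be rejected, Theorem 2 applies to each output. All outputs can use the same hidden layer.

*3) Nested hyperspheres.* Suppose any two balls are disjoint or strictly nested. Those at a given level of nesting are then disjoint. Applying the disjoint case of Theorem 1 to each of the $p$ levels, with $\eta/p$ in place of $\eta$, gives a network of size $(kd^p/\varepsilon)^{O(1)}$ with an absolute exponent. On the cube, the parity of $p$ coordinates changes across $p$ concentric hyperspheres. Statistical query methods therefore need complexity $\binom dp^{\Omega(1)}$ [5].

*4) Elongated ellipsoids.* The leaves of a decision tree on the cube can be enclosed in disjoint ellipsoids that are thin in the queried coordinates. Without a bound on $\kappa$, the problem therefore includes all decision trees with $k$ leaves. Among them are the parities of $\lfloor\log_2k\rfloor$ variables, to which the same lower bound applies.

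*5) Unions of overlapping balls.* Theorem 1 does not use rule (2). Let the label be any function of the set of balls containing the pattern. On the non-stray patterns of a leaf, it is a Boolean function of $2p$ halfspaces in $\mathbb R^{d+1}$. The algorithm of [1] can then replace linear programming, with $n$ equal to its sample size. For fixed $p$, the dependence on $k$ remains polynomial and that on $d$ becomes $2^{\sqrt d(\log d)^{O(1)}}$.

*6) What is not claimed.* The polynomial has a large degree. For disjoint balls, Theorem 1 uses up to $2(k^3/\eta)^{78}$ cells. The network parameters have polynomially many digits but very different magnitudes. The theorems concern the self-organization rule of Section II, and say nothing about $k$-means or about the cost obtained by releasing all the weights afterwards.

## IV. Conclusions

Tractable learning in RBF networks is not confined to one hypersphere per class. Any number of disjoint balls can be learned in polynomial time, with no assumption on the distribution and no margin. The mechanism is the one anticipated in [4]: self-organization divides the environment into pieces whose costs have no local minima. It works in high dimension because, from any center and at any scale, at most two disjoint balls look large. It remains open how small the exponent can be made, and whether a customary clustering rule has a comparable guarantee.

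## Appendix

Lemmas 1 and 2 show that rule (4) brings the mean of a cell close to the center of the sphere. Lemma 3 shows that, among any $2p+1$ bodies, one has its own mean far from that center. A random cut therefore divides this body and the whole cell in different proportions, which makes a geometric mean of their counts decrease (Lemma 4). Lemma 5 converts the tree into a network, and Lemma 6 serves for Theorem 3. Until the end of the proof of Corollary 1, we rescale $\Gamma$ so that its points are integer vectors of norm at most $M_0=4^b\sqrt d$.

**Lemma 1** Put $u=(x-a)/\rho$ and $\omega=2/(1+\|u\|^2)$. For a nonempty collection $C$, let $w$ be the average of $\omega$. Let $\bar u$ and $\nu^2$ be the $\omega$-weighted means of $u$ and of $\|u-\bar u\|^2$. Then

$$\mu(C)=(w\bar u,\ 1-w),\qquad w^2\nu^2=1-\|\mu(C)\|^2.\tag{8}$$

*Proof:* The first identity follows from $\varphi=(\omega u,1-\omega)$. Since $\omega\|u\|^2=2-\omega$, we have $w\nu^2=2-w-w\|\bar u\|^2$. Multiplying by $w$ gives the second. □

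**Lemma 2** If no point makes up half or more of $C$, iteration (4) stops after $O(\theta^{-2}\ln(8M_0))$ steps. It can be carried out with numbers of polynomial length.

*Proof:* This is a reweighting iteration of the kind used for Student likelihoods [13], and its fixed point is the conformal barycenter [9]. Let

$$\Phi(a,\rho)=\operatorname{avg}_{x\in C}\ \ln\frac{\rho}{\rho^2+\|x-a\|^2}.$$

One step replaces $(a,\rho)$ by $(a+\rho\bar u,\rho\nu)$, where $\nu>0$ because $C$ contains two distinct points. By Jensen's inequality and (8), the increase of $\Phi$ is

$$\ln\nu-\operatorname{avg}\ln\frac{\omega(\nu^2+\|u-\bar u\|^2)}2\ \ge\ -\ln(w\nu)\ \ge\ \tfrac12\|\mu(C)\|^2.$$

We next bound $\Phi$ from above. If $\rho\ge1$, then $\Phi\le-\ln\rho$. Suppose $\rho<1$. At most one integer point is at distance less than $1/2$ from $a$, and it makes up a fraction $f\le\frac12-\frac1{2T}$ of $C$. Hence $\Phi\le-f\ln\rho+(1-f)\ln(4\rho)$. In both cases,

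$$\Phi\le\ln4-|\ln\rho|/T.$$

Initially $\Phi\ge-\ln(2M_0)$. This bounds the number of steps and gives $|\ln\rho|\le T\ln(8M_0)$ throughout.

Finally, $\|\rho\nabla_a\Phi\|\le1$ and $|\rho\,\partial_\rho\Phi|\le1$. Rounding the new center and width to within a small constant times $\theta^2\rho^{\rm new}$ therefore preserves half of the guaranteed increase. By the bound on $|\ln\rho|$, polynomially many digits suffice. □

**Lemma 3** Let $B_1,\dots,B_N$ be any $N=2p+1$ members of a $(k,p,\kappa)$-system, and let $C_j\subset B_j$ be nonempty collections of patterns. For every $a$ and $\rho$, some $j$ satisfies $\|\mu(C_j)\|>\theta$.

*Proof:* First let $p=\kappa=1$. The map $\varphi$ sends the three balls to disjoint open caps $\{z:\langle e_j,z\rangle>h_j\}$ of the unit sphere, with $\|e_j\|=1$. Since $\|e_1+e_2+e_3\|^2\ge0$, two of the $e_j$ have inner product at least $-1/2$. Their unit bisector has inner product at least $1/2$ with each. It cannot lie in both caps, so some $h_j\ge1/2$. For this index, $\|\mu(C_j)\|\ge\langle e_j,\mu(C_j)\rangle>1/2$.

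In the remaining cases $\theta=1/(4\kappa N^2)\le1/36$. Work in the coordinates $u$, and suppose that $\|\mu(C_j)\|\le\theta$ for every $j$. By (8),

$$\|\bar u_j\|\le\frac{\theta}{1-\theta},\qquad \nu_j\ge\frac{\sqrt{1-\theta^2}}{1+\theta}\ge1-\theta.$$

Convexity gives $\bar u_j\in B_j$. Any ball containing $B_j$ has radius at least $\nu_j$, since the weighted mean minimizes the weighted mean squared distance. By roundness, $\bar u_j$ therefore lies in an open ball of radius $r=(1-\theta)/\kappa$ contained in $B_j$. Write the center of this ball as $rt_je_j$, with $\|e_j\|=1$. Then

$$0\le t_j\le1+\frac{\kappa\theta}{(1-\theta)^2}\le1+\zeta,\qquad \zeta=\frac1{3N^2}.$$

We now use Bang's argument [3]. Choose signs $\epsilon_j$ maximizing the norm of $v=\sum_j\epsilon_je_j$. The inequality $\|v\|\ge\|v-2\epsilon_je_j\|$ gives $\epsilon_j\langle v,e_j\rangle\ge1$. After reversing all signs if necessary, at least $p+1$ of them are positive. Put $z=rv/N^2$. As $\|v\|\le N$, each index with positive sign satisfies

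$$\frac{\|z-rt_je_j\|^2}{r^2}\le3\zeta-6\zeta t_j+t_j^2.$$

The right side is convex in $t_j$. Its values at $0$ and $1+\zeta$ are $3\zeta$ and $1-\zeta-5\zeta^2$, both less than one. Hence $z$ lies in $p+1$ bodies, a contradiction. □

For a set $S$ of $N$ indices and a cell $C$, define

$$\Pi_S(C)=\Big(|C|\prod_{j\in S}|C\cap B_j|\Big)^{1/(N+1)}.$$

**Lemma 4** If $C$ is split into $C^+=C\cap\{s>0\}$ and $C^-=C\cap\{s\le0\}$ by the rule of Section II, then

$$\mathbb E\big[\Pi_S(C^+)+\Pi_S(C^-)\big]\le(1-\gamma)\,\Pi_S(C).$$

*Proof:* If $\Pi_S(C)=0$, both sides vanish. Otherwise let $f_0$ and $f_j$ be the fractions of $C$ and of $C\cap B_j$ that go to $C^+$. We claim that some $j\in S$, chosen independently of $g$, satisfies

$$\mathbb E(f_j-f_0)^2\ge\theta^2/7.\tag{9}$$

If the test isolates a point $z$, choose $j$ with $z\notin B_j$, which is possible because $N>p$. Then $f_j=0$ and $f_0\ge1/2$, so (9) holds.

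If the test is (5), then $\|\mu(C)\|\le\theta/25$. Lemma 3 provides an index $j$ for which $\Delta=\mu(C\cap B_j)-\mu(C)$ has norm at least $24\theta/25$. Every unit vector $\phi$ satisfies $\mathbb E[g\operatorname{sign}\langle g,\phi\rangle]=\sqrt{2/\pi}\,\phi$. Averaging this over $C\cap B_j$ and over $C$ gives

$$\mathbb E[(f_j-f_0)\,g]=\Delta/\sqrt{2\pi}.$$

Take the inner product with $\Delta/\|\Delta\|$ and apply the Cauchy–Schwarz inequality. This yields $\mathbb E(f_j-f_0)^2\ge\|\Delta\|^2/(2\pi)\ge\theta^2/7$, proving (9).

Write $f_i^+=f_i$ and $f_i^-=1-f_i$. We apply Hölder's inequality, grouping the factors with indices $0$ and $j$. Each of the other $N-1$ factors contributes $(f_i^++f_i^-)^{1/(N+1)}=1$. Thus

$$\frac{\Pi_S(C^+)+\Pi_S(C^-)}{\Pi_S(C)}=\sum_\pm\prod_{i\in S\cup\{0\}}(f_i^\pm)^{\frac1{N+1}}\le\Big(\sum_\pm\sqrt{f_0^\pm f_j^\pm}\Big)^{\frac2{N+1}}.$$

Put $f_0=\cos^2\alpha$ and $f_j=\cos^2\beta$, with $\alpha,\beta\in[0,\pi/2]$. The last sum equals $\cos(\alpha-\beta)$, while $|f_0-f_j|\le|\sin(\alpha-\beta)|$. The ratio is therefore at most

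$$\big(1-(f_j-f_0)^2\big)^{1/(N+1)}\le1-\frac{(f_j-f_0)^2}{N+1}.$$

Taking expectations and using (9) completes the proof. □

**Theorem 1: Proof.**

There are no strays if $k\le2p$, so assume $k\ge N$. At the root, $\Pi_S\le T$. Applying Lemma 4 at each level, conditionally on the preceding levels, gives

$$\mathbb E\sum_{C\ \rm leaf}\Pi_S(C)\le Te^{-\gamma L}\qquad\text{for every fixed }S.$$

Consider a leaf $C$ with set of dominant indices $J$, and let $j\notin J$. Among the $N+1$ counts that define $\Pi_{J\cup\{j\}}(C)$, the smallest is $|C\cap B_j|$. The number of strays in $C$ is therefore at most

$$\sum_{j\notin J}|C\cap B_j|\le\sum_{j\notin J}\Pi_{J\cup\{j\}}(C)\le\sum_{|S|=N}\Pi_S(C).$$

Summing over the leaves, the expected number of strays is at most $k^NTe^{-\gamma L}\le\eta T$. □

**Lemma 5** Suppose the tests and the polynomials $P_C$ have integer coefficients of at most $\beta$ bits. Then the classifier coincides on $\Gamma$ with that of a network (1) with $2^LR$ units. The hidden layer depends only on the tests and on $d,p,b,\beta$. For fixed $p$, the numbers $v_i,W_i,\sigma_i^2,w_i$ are rationals of length polynomial in $d,b,\beta,L$.

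*Proof:* Replace each $s$ by $2s-1$ and each $P_C$ by $2P_C-1$. No decision on $\Gamma$ changes, and all these functions now have absolute value at least one there.

For $\lambda\ge M_0$, let $\xi(x)$ have coordinates $\lambda(e^{x_i/\lambda}-1)$, so that $|\xi_i-x_i|\le x_i^2/\lambda$ on $\Gamma$. Consequently there is an integer $M\ge M_0$ of polynomial length, depending only on $d,p,b,\beta$, such that on $\Gamma$

$$|s|\le M,\qquad |P_C(\xi)|\le M,\qquad |P_C(\xi)-P_C(x)|\le M/\lambda.$$

Take $\lambda=4LM$. If the path to the leaf $C$ meets the tests $s_1,\dots,s_L$ with signs $\epsilon_1,\dots,\epsilon_L$, put

$$A_C(x)=\sum_{l=1}^L\lambda^{L+1-l}\epsilon_ls_l(x).$$

Let $x\in\Gamma$ be sent to $C$, and let the path to another leaf $C'$ first depart from that of $C$ at level $l$. Then

$$A_C(x)-A_{C'}(x)\ge2\lambda^{L+1-l}-2LM\lambda^{L-l}\ge\lambda.\tag{10}$$

Let $\Lambda$ be the least integer exceeding the coefficient of $\|x\|^2$ in every $A_C$, and define

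$$F(x)=\sum_CP_C(\xi(x))\exp\big(A_C(x)-\Lambda\|x\|^2\big).$$

Expanding $P_C(\xi)$ expresses $F$ as a linear combination of the $2^LR$ functions

$$\exp\big(A_C(x)+\langle\alpha,x\rangle/\lambda-\Lambda\|x\|^2\big),\qquad\alpha\in\mathbb Z_{\ge0}^d,\quad \textstyle\sum_i\alpha_i\le4p.$$

Completing the square shows that each is a Gaussian unit as in (1), and none depends on the $P_C$.

Finally, let $x\in\Gamma$ be sent to $C$. By (10), the quantity $F(x)\exp(\Lambda\|x\|^2-A_C(x))$ differs from $P_C(x)$ by at most $M/\lambda+2^LMe^{-\lambda}<1$. Hence $F(x)$ and $P_C(x)$ have the same sign. □

**Theorem 2: Proof.**

We first assume that the vectors $g$ are exactly Gaussian. By (7), Theorem 1 applies with $\eta=\varepsilon/(4n)$. Call a nonempty leaf *regular* if no stray is drawn from it. A leaf $C$ containing $\Sigma_C$ strays is irregular with probability at most $n\Sigma_C/|C|$. The expected number of patterns in irregular leaves is thus at most $n\eta T=\varepsilon T/4$.

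*Local minima.* Write $B_j=\{q_j<0\}$ with $q_j$ quadratic. For a leaf with set of dominant indices $J$, put

$$P^*=-\prod_{j\in J}q_j.$$

This polynomial has degree at most $4p$. By (2), $y_tP^*(x_t)>0$ for every non-stray pattern of the leaf. In a regular leaf the linear program is therefore feasible, and $E_C(cP^*)\to0$ as $c\to\infty$. At any $P$, the derivative of $E_C$ in the direction $P^*$ is

$$\sum_{t\ \rm drawn}\ell'\big(y_tP(x_t)\big)\,y_tP^*(x_t)<0,$$

so there is no stationary point. This is the sign argument of [4], [10].

*Error.* We use the following theorem from [6]. Given a family of sets of VC dimension at most $R$, an independent sample of size at least

$$\max\Big\{\frac4\alpha\log_2\frac2\delta,\ \frac{8R}\alpha\log_2\frac{13}\alpha\Big\}$$

meets every member of probability greater than $\alpha$, except with probability $\delta$.

The error sets $\{t:y_tP(x_t)\le0\}$ are cut out by homogeneous halfspaces in dimension $R$, so their VC dimension is at most $R$. Take $\alpha=\delta=\varepsilon/4$. In each leaf, except with probability $\varepsilon/4$, every solution of the linear program errs on at most a fraction $\varepsilon/4$ of that leaf. Counting the irregular leaves as entirely wrong, the expected error is at most $3\varepsilon/4$.

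*Time and network.* Round each $g$ to within Euclidean distance $\zeta=\varepsilon/(4TL)$. For a unit vector $\phi$, the probability that $|\langle g,\phi\rangle|\le\zeta$ is at most $\zeta$. Each pattern meets $L$ tests, so the rounding changes the path of some pattern with probability at most $\varepsilon/4$. Adding this to the bounds above gives statements 1 and 2.

By Lemma 2, all tests are now computed in polynomial time and have rational coefficients. There are at most $2^L$ linear programs, each with $n$ constraints, $R$ variables and entries of $O(pb)$ bits. They are solved in polynomial time, and the length of their solutions has a polynomial bound that does not depend on the labels. After clearing denominators, Lemma 5 applies. Since $2^L\le2(4nk^N/\varepsilon)^{1/\gamma}$ and $R\le(d+1)^{4p}$, statements 3 and 4 follow. □

**Corollary 1: Proof.**

Draw $T$ examples and run the scheme $\lceil\log_2(2/\delta)\rceil$ times with accuracy $\varepsilon/3$. Keep the classifier of least training error. By Markov's inequality, this error is at most $2\varepsilon/3$ with probability at least $1-\delta/2$.

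Every possible classifier is a fixed Boolean function of the signs of fewer than $2^{L+1}$ polynomials of degree at most $4p$. By Sauer's lemma, these classifiers induce at most $(T+1)^{2m}$ labelings of $T$ points, where $m=2^LR$ does not depend on $T$. By the Vapnik–Chervonenkis inequality, a value of $T$ polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$ makes all their training errors accurate to within $\varepsilon/3$, with probability at least $1-\delta/2$. □

**Lemma 6** Let $V$ be a finite-dimensional space of real-analytic functions on $\mathbb R^d$. Suppose that, for any $j$ hyperspheres, some nonzero member of $V$ vanishes on all of them. Then $\dim V\ge\binom{d+j}j$.

*Proof:* Hyperplanes are limits of hyperspheres. By compactness of the unit sphere of $V$, the hypothesis also holds for any $j$ hyperplanes.

Let $V_i(z)$ be the kernel of the map $h\mapsto(\partial^\alpha h(z))_{|\alpha|<i}$ on $V$. The rank of this map is maximal outside a null set of points $z$. After a translation, we may assume it is maximal at $0$ for every $i$. Let $U_i$ be the space of Taylor terms of degree $i$ at $0$ of the members of $V_i(0)$, and let $U=\bigoplus_iU_i$. By analyticity, $\dim U=\dim V$.

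The space $U$ is closed under differentiation. This is a classical fact (cf. [11]), whose proof we recall. Since the rank is locally constant, any $h\in V_i(0)$ extends to a smooth family $h_z\in V_i(z)$. Let $\dot h\in V$ be the derivative of this family with respect to $z_l$ at $0$. Differentiating $\partial^\alpha h_z(z)=0$ gives

$$\partial^\alpha\dot h(0)=-\partial^\alpha\partial_lh(0),\qquad|\alpha|<i.$$

Thus $-\dot h\in V_{i-1}(0)$, and its term of degree $i-1$ is $\partial_l$ applied to the term of degree $i$ of $h$.

Choose a basis $h_1,h_2,\dots$ of $V$ whose lowest Taylor terms, of degrees $o_1,o_2,\dots$, form a basis of $U$. As $t\to0^+$, the functions $t^{-o_i}h_i(tx)$ converge to that basis. Fix a unit vector $e$. For each $t$, some combination of these functions, with a coefficient vector of norm one, vanishes on the hyperplanes $\langle e,x\rangle=1,\dots,j$. Passing to a subsequence, we find a nonzero $Q\in U$ that vanishes on them.

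Differentiate $Q$ in directions orthogonal to $e$ for as long as a nonzero result can be obtained. We reach a nonzero member of $U$ that depends only on $\langle e,x\rangle$ and still has $j$ roots. Together with its derivatives, it spans a space containing $\langle e,x\rangle^i$ for all $i\le j$. As $e$ varies, these powers span all polynomials of degree at most $j$, a space of dimension $\binom{d+j}j$. □

**Theorem 3: Proof.**

Let $h_1,\dots,h_D$ be a basis of $V$. For $j$ hyperspheres with centers $c_l$ and radii $r_l$, form the Gram matrix with entries

$$\sum_{l=1}^j\int_{\|e\|=1}h_i(c_l+r_le)\,h_{i'}(c_l+r_le)\,de.$$

It is singular exactly when a nonzero member of $V$ vanishes on all $j$ hyperspheres. Its determinant is analytic in the centers and radii. By Lemma 6 it is not identically zero, so it is nonzero almost everywhere. We can therefore choose $k$ balls with disjoint closures such that no nonzero $h\in V$ vanishes on $j$ of their boundaries.

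On each boundary choose $K=kD$ independent uniform points. Since $d\ge2$, the boundary is connected, and an analytic function that is not identically zero on it vanishes only on a null set. Each new random point thus lowers, almost surely, the dimension of the space of restrictions vanishing at the earlier points, until that space is zero. We may hence fix the points so that any $h\in V$ vanishing at $D$ of those on one boundary vanishes on that entire boundary. A nonzero $h$ then vanishes at no more than $(j-1)K+kD=jK$ of the $kK$ points.

Replace each point by two dyadic patterns within distance $\zeta$ of it: a positive one inside its ball, and a negative one outside all the closed balls. A function that classifies both correctly is nonzero and has a zero on the segment between them. For small enough $\zeta$, no $h\in V$ does this for more than $jK$ pairs. Otherwise, normalizing such functions and letting $\zeta\to0$ along a subsequence would give a nonzero member of $V$ vanishing at more than $jK$ of the chosen points. Every $h\in V$ therefore misclassifies at least $(k-j)K$ of the $2kK$ patterns. □

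## References

[1] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

[2] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," in *ACM Symposium on Theory of Computing*, 2015.

[3] T. Bang, "A solution of the 'plank problem'," *Proceedings of the American Mathematical Society*, vol. 2, pp. 990–993, 1951.

[4] M. Bianchini, P. Frasconi, and M. Gori, "Learning without local minima in radial basis function networks," *IEEE Transactions on Neural Networks*, vol. 6, no. 3, pp. 749–756, 1995.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *ACM Symposium on Theory of Computing*, 1994.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, no. 4, pp. 929–965, 1989.

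[7] S. Dasgupta and Y. Freund, "Random projection trees and low dimensional manifolds," in *ACM Symposium on Theory of Computing*, 2008.

[8] T. Ding, D. Li, and R. Sun, "Sub-optimal local minima exist for neural networks with almost all non-linear activations," arXiv:1911.01413, 2019.

[9] A. Douady and C. J. Earle, "Conformally natural extension of homeomorphisms of the circle," *Acta Mathematica*, vol. 157, pp. 23–48, 1986.

[10] M. Gori and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 14, no. 1, pp. 76–86, 1992.

[11] P. Griffiths and J. Harris, "Algebraic geometry and local differential geometry," *Annales Scientifiques de l'École Normale Supérieure*, vol. 12, pp. 355–452, 1979.

[12] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *Journal of Computer and System Sciences*, vol. 58, no. 1, pp. 109–128, 1999.

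[13] J. T. Kent, D. E. Tyler, and Y. Vardi, "A curious likelihood identity for the multivariate t-distribution," *Communications in Statistics: Simulation and Computation*, vol. 23, no. 2, pp. 441–453, 1994.

[14] A. R. Klivans and A. A. Sherstov, "Cryptographic hardness for learning intersections of halfspaces," *Journal of Computer and System Sciences*, vol. 75, no. 1, pp. 2–12, 2009.

[15] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, "Separators for sphere-packings and nearest neighbor graphs," *Journal of the ACM*, vol. 44, no. 1, pp. 1–29, 1997.

[16] J. Moody and C. Darken, "Fast learning in networks of locally-tuned processing units," *Neural Computation*, vol. 1, pp. 281–294, 1989.

[17] S. Patel and S. Vempala, "Tight bounds for learning polyhedra with a margin," arXiv:2604.14614, 2026.

[18] T. Poston, C. Lee, Y. Choie, and Y. Kwon, "Local minima and backpropagation," in *International Joint Conference on Neural Networks*, pp. 173–176, 1991.
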